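\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Sharp degree-free decay bounds for Bernstein functions of Hermitian diagonally dominant matrices and for the fractional graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
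Schweitzer proved that the entries of $A^\alpha$, where $A$ is Hermitian positive semidefinite and $\alpha\in(0,1)$, are $O(\rho(A)^\alpha d^{-2\alpha})$ at graph distance $d$. He conjectured that the exponent is $4\alpha$ for graph Laplacians. We show that if $A$ is diagonally dominant with off-diagonal entries of modulus at most $w$, then the entries are at most $\frac4\pi(4w)^\alpha d^{-1-2\alpha}$, whatever the degrees and the spectral radius. Paths attain this exponent, so the conjecture holds exactly for $\alpha\le\frac12$. More generally, for every Bernstein function $f$ and every $d\ge2$ we determine, up to absolute constants, the largest possible entry of $f(L_G)$ at distance $d$ over all unweighted graphs $G$. For positive semidefinite matrices that are not diagonally dominant we obtain the exponent $3\alpha$, provided that the scaled resolvents are uniformly bounded in the $1$-norm. This exponent is optimal under that assumption.
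\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how large an entry $[f(A)]_{ij}$ can be when $A\in\Cnn$ is Hermitian positive semidefinite, $f$ is a Bernstein function, and $i,j$ are at distance $d$ in the graph of $A$. The motivating case is the fractional power $L_G^\alpha$, $\alpha\in(0,1)$, of the Laplacian of an undirected graph $G$. Its off-diagonal entries give the rates of the long jumps in nonlocal diffusion on $G$ \cite{BBDS,BDDM,RM}.

For functions analytic near the spectrum, the decay in $d$ is at least exponential; see, e.g., \cite{BS,DMS}. For fractional powers of singular matrices only a power law can be expected. Benzi, Bertaccini, Durastante and Simunec \cite{BBDS} derived the rate $d^{-\alpha}$ from Jackson's theorem. Schweitzer \cite[Theorem~3.3]{S} used bounds for the matrix exponential to prove an explicit estimate of the form
\begin{equation}\label{eq:old}
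|[A^\alpha]_{ij}|\le C_\alpha\,\rho(A)^\alpha d^{-2\alpha},\qquad d\ge2,
\end{equation}
and conjectured the rate $d^{-4\alpha}$ for graph Laplacians \cite[Section~4.2]{S}. To our knowledge, \eqref{eq:old} is still the best published rate for general graphs; it is the one quoted in \cite[Proposition~1]{FM}.

More is known for special graphs. On $\mathbb{Z}$, the kernel of the fractional Laplacian is explicit and of order $d^{-1-2\alpha}$ \cite{CRSTV}. Gaussian heat kernel bounds such as \cite{Folz,KR} can also be integrated to give decay estimates, and for unweighted graphs of bounded degree they offer another route to this exponent. However, they need on-diagonal or geometric assumptions and use metrics adapted to the degrees. For general reversible chains in discrete time, Norris, Peres and Zhai \cite{NPZ} bound the sum of the maximal transition probabilities, with a factor logarithmic in the stationary measure.

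We improve \eqref{eq:old} as follows. Let $w$ be the largest modulus of an off-diagonal entry of $A$, and let $d\ge2$.
\begin{itemize}
\item For every positive semidefinite $A$, with $K=\sup_{s>0}\|s(A+sI)^{-1}\|_1$,
\[
|[A^\alpha]_{ij}|\le\tfrac12\min\{\rho(A)\,d^{-2},\;8wK^2d^{-3}\}^\alpha
\qquad\text{(Theorem~\ref{thm:psd}).}
\]
\item If $A$ is also diagonally dominant, for example a weighted graph Laplacian, then
\[
|[A^\alpha]_{ij}|\le\tfrac4\pi(4w)^\alpha d^{-1-2\alpha}
\qquad\text{(Theorem~\ref{thm:dd}).}
\]
\item For every Bernstein function $f$ with L\'evy measure $\mu$, the supremum of $|[f(L_G)]_{ij}|$ over all unweighted graphs and all pairs at distance $d$ equals
\[
d^{-3}\sup_{0<t\le d^2}t\,\mu([t,\infty))
\]
up to absolute constant factors (Theorems~\ref{thm:general} and~\ref{thm:sharp}).
\end{itemize}
The exponents in the first two bounds are optimal for their respective classes. In particular, Schweitzer's conjecture is true for $\alpha\le\frac12$ and false for $\alpha>\frac12$.

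Section~\ref{sec:basics} collects the required facts on Bernstein functions and diagonal dominance. The upper bounds are proved in Section~\ref{sec:decay}. In Section~\ref{sec:laplacian} we apply them to graph Laplacians and prove matching lower bounds. Section~\ref{sec:conclusions} summarizes and lists what remains open.

\section{Basics}\label{sec:basics}

We first fix notation and recall some standard results.

\subsection{Bernstein functions}

The \emph{Bernstein functions} are the functions on $[0,\infty)$ of the form
\begin{equation}\label{eq:LK}
f(z)=a+bz+\int_0^\infty(1-e^{-tz})\dd\mu(t),
\end{equation}
where $a,b\ge0$ and the \emph{L\'evy measure} $\mu$ on $(0,\infty)$ satisfies $\int\min\{1,t\}\dd\mu(t)<\infty$. We write $\bar\mu(t)=\mu([t,\infty))$. The \emph{complete} Bernstein functions are the subclass with a representation
\begin{equation}\label{eq:CBF}
f(z)=a+bz+\int_0^\infty\frac{z}{z+s}\dd\sigma(s),
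\end{equation}
where $\sigma$ is a positive measure on $(0,\infty)$ with $\int(1+s)^{-1}\dd\sigma(s)<\infty$; see \cite[Chapters~3 and~6]{SSV}. The power $z^\alpha$, $\alpha\in(0,1)$, is a complete Bernstein function with $a=b=0$ and
\begin{equation}\label{eq:power}
\bar\mu(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad
\dd\sigma(s)=\frac{\sin\pi\alpha}{\pi}s^{\alpha-1}\dd s .
\end{equation}
For $\theta>0$, the function $1-e^{-\theta z^\alpha}$ is a composition of Bernstein functions and hence a Bernstein function.

\subsection{Matrix functions and graphs of matrices}

Let $A\in\Cnn$ be Hermitian and not diagonal. Its graph has an edge between $k\ne l$ if $a_{kl}\ne0$, and $d(k,l)$ is the number of edges of a shortest path from $k$ to $l$. Entries of $f(A)$ between different components vanish, so we only consider pairs at finite distance. We put
\[
w=w(A)=\max_{k\ne l}|a_{kl}|.
\]
Now let $A$ be positive semidefinite with spectral radius $\rho(A)$. Interlacing for $2\times2$ principal submatrices gives $w\le\rho(A)/2$. We define
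\[
K(A)=\sup_{s>0}\|s(A+sI)^{-1}\|_1 ,
\]
where $\|\cdot\|_1$ is the maximum absolute column sum. Then $1\le K(A)\le\sqrt n$. Also $K(A)\le\sup_{t\ge0}\|e^{-tA}\|_1$, because $(A+sI)^{-1}=\int_0^\infty e^{-st}e^{-tA}\dd t$.

If $d(i,j)\ge2$, then \eqref{eq:LK} and \eqref{eq:CBF} give, respectively,
\begin{equation}\label{eq:entries}
[f(A)]_{ij}=-\int_0^\infty[e^{-tA}]_{ij}\dd\mu(t),\qquad
[f(A)]_{ij}=-\int_0^\infty s[(A+sI)^{-1}]_{ij}\dd\sigma(s).
\end{equation}

\subsection{Diagonal dominance}

Let $h\in\R^n$ with $h_k\ge1$ for all $k$. We call a Hermitian matrix $A$ \emph{$h$-dominant} if
\[
a_{kk}h_k\ge\sum_{l\ne k}|a_{kl}|h_l\qquad\text{for all }k.
\]
The choice $h=(1,\dots,1)^T$ gives the diagonally dominant matrices with nonnegative diagonal. The \emph{comparison matrix} $M$ has entries $m_{kk}=a_{kk}$ and $m_{kl}=-|a_{kl}|$ for $k\ne l$. It has the same graph and the same $w$ as $A$, and $Mh\ge0$ entrywise. With $H=\diag(h)$, Ger\v{s}gorin's theorem for $H^{-1}AH$ and $H^{-1}MH$ shows that $A$ and $M$ are positive semidefinite.

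For $c\ge\max_ka_{kk}$ we have $|cI-A|=cI-M$ entrywise. The exponential series and the Laplace transform therefore give
\begin{equation}\label{eq:domination}
|e^{-tA}|\le e^{-tM},\qquad |(A+sI)^{-1}|\le(M+sI)^{-1}
\end{equation}
entrywise, for $t\ge0$ and $s>0$. Moreover $\frac{\mathrm d}{\mathrm dt}e^{-tM}h=-e^{-tM}Mh\le0$, so $e^{-tM}h\le h$. By symmetry of $M$,
\begin{equation}\label{eq:mass}
\|u\|_1\le h^Tu\le h_k\qquad\text{for }u=e^{-tM}e_k\text{ and for }u=s(M+sI)^{-1}e_k.
\end{equation}
In particular, $K(A)=1$ if $A$ is diagonally dominant with nonnegative diagonal.

\section{Decay in Bernstein functions of Hermitian matrices}\label{sec:decay}

We begin with complete Bernstein functions, for which resolvent estimates suffice. Section~\ref{sec:psd} treats all positive semidefinite matrices and Section~\ref{sec:dd} the $h$-dominant ones. In Section~\ref{sec:general} we pass from the resolvent to the exponential, which covers arbitrary Bernstein functions of $h$-dominant matrices.

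\subsection{The positive semidefinite case}\label{sec:psd}

All upper bounds rest on the following lemma. Its proof uses two classical tools. One is the IMS localization formula \cite[Chapter~3]{CFKS}; see \cite{FMT} for a related use with matrices. The other is the optimization over layers behind the Nash-Williams inequality \cite[Chapter~2]{LP}. We apply them to a sum of two columns of the inverse and let the cutoff depend on this vector.

\begin{lemma}\label{lem:inverse}
Let $B\in\Cnn$ be Hermitian positive definite with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$, and let $d=d(i,j)\ge1$. Let $x,y$ be nonzero multiples of $e_i,e_j$ such that $W=x^*B^{-1}y\ge0$. Put $u=B^{-1}(x+y)$ and
\[
P=(x+y)^*u,\qquad
Q=\min\Big\{\frac{\lambda_{\max}-\lambda_{\min}}{d^2}\|u\|_2^2,\;\frac{4w(B)}{d^3}\|u\|_1^2\Big\}.
\]
Then $4W\le PQ/(P+Q)$. In particular,
\begin{equation}\label{eq:inverse}
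|[B^{-1}]_{ij}|\le\frac{4w(B)}{d^3}\,\|B^{-1}e_i\|_1\,\|B^{-1}e_j\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
For $r=0,\dots,d$, let $u^{(r)}$ agree with $u$ on the layer $\{k:d(i,k)=r\}$ and vanish elsewhere. Take real numbers $\delta_0,\dots,\delta_{d-1}$ with sum $1$ and set
\[
\phi_k=1-2\sum_{0\le r<\min\{d(i,k),d\}}\delta_r,\qquad\Phi=\diag(\phi_1,\dots,\phi_n).
\]
Then $\phi_i=1$ and $\phi_j=-1$, so that $u^*\Phi^2Bu=P$ and $(\Phi u)^*(x-y)=P$. Edges only join equal or consecutive layers. Hence the identity $2\phi_k\phi_l=\phi_k^2+\phi_l^2-(\phi_k-\phi_l)^2$ yields
\[
(\Phi u)^*B(\Phi u)=P+E,\qquad
E=-4\sum_{r=0}^{d-1}\delta_r^2\re\big((u^{(r)})^*Bu^{(r+1)}\big).
\]
We also have $(x-y)^*B^{-1}(x-y)=P-4W$. The Cauchy--Schwarz inequality gives
\[
0<P^2\le(P+E)(P-4W).
\]
Thus $P+E>0$ and $4W\le PE/(P+E)$. The right-hand side increases with $E$, so it suffices to choose the $\delta_r$ such that $E\le Q$.

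First take $\delta_r=1/d$. With $v=\sum_ru^{(r)}$ and $\tilde v=\sum_r(-1)^ru^{(r)}$, which have equal Euclidean norm, we find
\[
E=d^{-2}(\tilde v^*B\tilde v-v^*Bv)\le d^{-2}(\lambda_{\max}-\lambda_{\min})\|u\|_2^2 .
\]

Next let $c_r=\frac12(\|u^{(r)}\|_1+\|u^{(r+1)}\|_1)$ for $r=0,\dots,d-1$. Then $\sum_rc_r\le\|u\|_1$ and
\[
E\le4w(B)\sum_r\delta_r^2\|u^{(r)}\|_1\|u^{(r+1)}\|_1\le4w(B)\sum_r\delta_r^2c_r^2 .
\]
If some $c_r$ vanishes, we take this $\delta_r$ equal to $1$ and the others equal to $0$, which gives $E\le0$. Otherwise we take $\delta_r$ proportional to $c_r^{-2}$. By convexity, $\sum_rc_r^{-2}\ge d^3(\sum_rc_r)^{-2}$, and so
\[
E\le4w(B)\Big(\sum_rc_r^{-2}\Big)^{-1}\le\frac{4w(B)}{d^3}\|u\|_1^2 .
\]
This proves the first assertion. For \eqref{eq:inverse}, scale $x$ and $y$ so that $\|B^{-1}x\|_1=\|B^{-1}y\|_1=1$, and choose the phase of $y$ so that $W\ge0$. Then $4W\le Q\le16w(B)/d^3$.
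\end{proof}

The constant $4$ in \eqref{eq:inverse} cannot be lowered. For the corner entry of $B=\mathrm{tridiag}(-1,2,-1)$ of order $d+1$, the two sides are $1/(d+2)$ and $(d+1)^2/d^3$.

\begin{theorem}\label{thm:psd}
Let $A\in\Cnn$ be Hermitian positive semidefinite and let $f$ be a complete Bernstein function. If $d=d(i,j)\ge2$, then
\begin{equation}\label{eq:psd}
|[f(A)]_{ij}|\le\frac12f(z_0),\qquad
z_0=\min\Big\{\frac{\rho(A)}{d^2},\;\frac{8wK(A)^2}{d^3}\Big\}.
\end{equation}
In particular, $|[A^\alpha]_{ij}|\le\frac12z_0^\alpha$ for $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:inverse} to $B=A+sI$ with $x=e_i$ and $y=\omega e_j$, where $|\omega|=1$ is chosen such that $W=|[B^{-1}]_{ij}|$. We have $P\le2/s$, $\|u\|_2^2\le2/s^2$ and $\|u\|_1\le2K(A)/s$. Hence $Q\le2z_0/s^2$. Since $PQ/(P+Q)$ increases in both variables,
\[
s|[(A+sI)^{-1}]_{ij}|\le\frac12\cdot\frac{z_0}{z_0+s}.
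\]
Now integrate with respect to $\sigma$ and use \eqref{eq:entries} and \eqref{eq:CBF}.
\end{proof}

The first term in the minimum reproduces the order of \eqref{eq:old}. The second term is the smaller one as soon as $d>4K(A)^2$. It raises the exponent to $3\alpha$ for every family of matrices with bounded $K(A)$, and it does not involve $\rho(A)$.

\begin{example}
Let $L$ be the Laplacian of a cycle with $n\ge5$ nodes and let $A=L+L^2/12$. This is the fourth-order difference matrix with stencil $\frac1{12}(1,-16,30,-16,1)$, which is not diagonally dominant. Write
\[
A+sI=\big(I+\tfrac1{12}L\cdot L(L+sI)^{-1}\big)(L+sI).
\]
Since $\|L\|_1=4$, $K(L)=1$ and $\|L(L+sI)^{-1}\|_1\le2$, a Neumann series gives $K(A)\le3$. Thus $|[A^\alpha]_{ij}|\le\frac12\,96^\alpha d^{-3\alpha}$ for all $n$ and all $d\ge2$.\hfill$\diamond$
\end{example}

\subsection{The diagonally dominant case}\label{sec:dd}

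For $h$-dominant matrices, the maximum principle supplies a second bound, which is effective for small shifts.

\begin{lemma}\label{lem:resolvent}
Let $A$ be $h$-dominant with comparison matrix $M$, and let $d=d(i,j)\ge1$. Then for all $s>0$,
\[
s[(M+sI)^{-1}]_{ij}\le h_ih_j\min\Big\{\frac1{d+1},\;\frac{4w}{sd^3}\Big\}.
\]
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq:inverse} and \eqref{eq:mass}. For the first, let $u=s(M+sI)^{-1}e_i\ge0$ and $U_k=u_k/h_k$. We may assume $U_j>0$. Let $\mathcal C$ be the component containing $j$ of the subgraph induced by $\{k:U_k\ge U_j\}$, and let $k$ maximize $U$ on $\mathcal C$. Each neighbor $l$ of $k$ either lies in $\mathcal C$ or has $U_l<U_j$. In both cases $U_l\le U_k$, and therefore
\[
[(M+sI)u]_k\ge U_k\big([Mh]_k+sh_k\big)>0 .
\]
Since $(M+sI)u=se_i$, this forces $k=i$. So $\mathcal C$ contains a path from $i$ to $j$ and has at least $d+1$ nodes. By \eqref{eq:mass},
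\[
(d+1)U_j\le\sum_kh_k^2U_k=h^Tu\le h_i.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dd}
Let $A\in\Cnn$ be $h$-dominant and let $d=d(i,j)\ge2$. For every complete Bernstein function $f$,
\begin{equation}\label{eq:dd}
|[f(A)]_{ij}|\le\frac{2h_ih_j}{d}\,f\Big(\frac{4w}{d^2}\Big).
\end{equation}
For $\alpha\in(0,1)$,
\begin{equation}\label{eq:ddpower}
|[A^\alpha]_{ij}|\le\frac{\sin\pi\alpha}{\pi\alpha(1-\alpha)}\cdot\frac{h_ih_j(4w)^\alpha}{d^{1+2\alpha}}
\le\frac4\pi\cdot\frac{h_ih_j(4w)^\alpha}{d^{1+2\alpha}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $z=4w/d^2$. By \eqref{eq:entries}, \eqref{eq:domination} and Lemma~\ref{lem:resolvent},
\[
|[f(A)]_{ij}|\le\frac{h_ih_j}{d}\int_0^\infty\min\{1,z/s\}\dd\sigma(s).
\]
The inequality $\min\{1,z/s\}\le2z/(z+s)$ gives \eqref{eq:dd}. For the measure in \eqref{eq:power}, the integral equals $\frac{\sin\pi\alpha}{\pi}\big(\frac1\alpha+\frac1{1-\alpha}\big)z^\alpha$. Finally, $\sin\pi\alpha\le4\alpha(1-\alpha)$ by the product formula for $\cos\pi(\alpha-\frac12)$.
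\end{proof}

\subsection{Arbitrary Bernstein functions via the matrix exponential}\label{sec:general}

For a general L\'evy measure we need to bound $e^{-tM}$ at each fixed time, whereas Lemma~\ref{lem:resolvent} only controls time averages. We remove the averaging by a first passage argument.

Throughout this subsection $A$ is $h$-dominant, and we write
\[
p_t(k,l)=\frac{[e^{-tM}]_{kl}}{h_kh_l},\qquad
\Psi(t,d)=\min\Big\{\frac1d,\;\frac{wt}{d^3}\Big\}.
\]
The kernel $p_t$ is symmetric and nonnegative. The function $\Psi$ is nondecreasing in $t$ and nonincreasing in $d$, and
\begin{equation}\label{eq:doubling}
\Psi(t,d/m)\le m^3\Psi(t,d)\qquad\text{for }m\ge1.
\end{equation}

Consider the continuous-time Markov chain that jumps from $k$ to $l\ne k$ at rate $|a_{kl}|h_l/h_k$ and is killed at $k$ at rate $[Mh]_k/h_k$. Its generator is $-H^{-1}MH$, so it moves from $k$ to $l$ in time $t$ with probability $p_t(k,l)h_l^2$. Fix an integer $r\ge1$ and nodes $i,j$ with $d(i,j)\ge2r$. Start the chain at $i$. Let $\tau\in(0,\infty]$ be the first time at which it is at distance $r$ from $i$, and let $Y$ be its position at that time if $\tau<\infty$. Define $\tau',Y'$ in the same way for an independent chain started at $j$, with distances measured from $j$. As the chain moves along edges, the strong Markov property gives
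\begin{equation}\label{eq:passage}
p_t(i,l)=\E[p_{t-\tau}(Y,l);\,\tau\le t]\qquad\text{whenever }d(i,l)\ge r,
\end{equation}
and likewise for $j$. Here $\E[Z;\mathcal A]$ denotes the expectation of $Z$ restricted to the event $\mathcal A$.

The estimate \eqref{eq:energy} in the next proof is a version of the second moment argument for hitting distributions in \cite{BPP}.

\begin{lemma}\label{lem:passage}
For $t>0$ and $c\ge1$, define
\begin{align*}
J_c&=\E\big[p_{c|t-\tau-\tau'|}(Y,Y');\,\tau\le t,\ \tau'\le t\big],\\
R&=\E[p_\tau(i,Y);\,\tau\le t]+\E[p_{\tau'}(j,Y');\,\tau'\le t].
\end{align*}
Then $p_t(i,j)\le J_1\le R$ and $|J_c-J_1|\le(c-1)R$.
\end{lemma}

\begin{proof}
We have $d(j,Y)\ge r$. So we can apply \eqref{eq:passage} first at $i$ and then at $j$, and obtain
\[
p_t(i,j)=\E[p_{t-\tau-\tau'}(Y,Y');\,\tau+\tau'\le t]\le J_1 .
\]

The spectral decomposition of $M$ gives $p_t(k,l)=\sum_me^{-t\lambda_m}\varphi_m(k)\varphi_m(l)$ with $\lambda_m\ge0$ and real vectors $\varphi_m$. For $\lambda\ge0$ and $\theta\in\R$,
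\[
e^{-c\lambda|\theta|}=\int_\R e^{\ii\lambda\theta\xi}\kappa_c(\xi)\dd\xi,\qquad
\kappa_c(\xi)=\frac{c}{\pi(c^2+\xi^2)}.
\]
Put $F_m(\xi)=\E[e^{\ii\lambda_m\tau\xi}\varphi_m(Y);\,\tau\le t]$, and define $G_m$ analogously from $\tau',Y'$. By independence,
\[
J_c=\sum_m\int_\R e^{-\ii\lambda_mt\xi}F_m(\xi)G_m(\xi)\kappa_c(\xi)\dd\xi .
\]
Since $\kappa_1/c\le\kappa_c\le c\kappa_1$, we have $|\kappa_c-\kappa_1|\le(c-1)\kappa_1$. The two remaining assertions therefore follow from
\begin{equation}\label{eq:cs}
\frac12\sum_m\int_\R\big(|F_m|^2+|G_m|^2\big)\kappa_1\dd\xi\le R .
\end{equation}
To prove \eqref{eq:cs}, let $(\tilde\tau,\tilde Y)$ be an independent copy of $(\tau,Y)$. Then
\begin{equation}\label{eq:energy}
\begin{aligned}
\sum_m\int_\R|F_m|^2\kappa_1\dd\xi
&=\E[p_{|\tau-\tilde\tau|}(\tilde Y,Y);\,\tau\le t,\ \tilde\tau\le t]\\
&\le2\,\E[p_{\tau-\tilde\tau}(\tilde Y,Y);\,\tilde\tau\le\tau\le t]
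=2\,\E[p_\tau(i,Y);\,\tau\le t].
\end{aligned}
\end{equation}
In the last step we conditioned on $(\tau,Y)$ and used \eqref{eq:passage}, which applies because $d(i,Y)=r$. The same argument works for $G_m$.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $A\in\Cnn$ be $h$-dominant and let $d=d(i,j)\ge1$. Then for all $t>0$,
\[
|[e^{-tA}]_{ij}|\le[e^{-tM}]_{ij}\le2^{19}h_ih_j\min\Big\{\frac1d,\;\frac{wt}{d^3}\Big\}.
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:domination}. For the given matrix, let $C$ be the supremum of $p_t(i,j)/\Psi(t,d(i,j))$ over all $t>0$ and all pairs $i\ne j$. We must show that $C\le2^{19}$.

We have $p_t(i,j)\le\|e^{-tM}\|_2\le1$. Furthermore, $u(t)=e^{-tM}e_i$ satisfies $u_j(0)=0$ and, by \eqref{eq:mass}, $u_j'(t)\le w\|u(t)\|_1\le wh_i$. Hence
\[
p_t(i,j)\le\min\{1,wt\}\le d^3\Psi(t,d).
\]
So $C$ is finite, and the ratio is at most $8$ for pairs with $d\le2$.

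Now let $d\ge3$ and $r=\lceil d/4\rceil$. Then $d-2r\ge d/5$, by inspection for $d=3,4$ and from $r\le(d+3)/4$ for $d\ge5$. Put $\varepsilon=2^{-8}$. Averaging Lemma~\ref{lem:passage} over $c$ gives
\begin{equation}\label{eq:average}
p_t(i,j)\le\frac1\varepsilon\int_1^{1+\varepsilon}J_c\dd c+\varepsilon R .
\end{equation}
By the definition of $C$ and \eqref{eq:doubling}, $R\le2C\Psi(t,r)\le128C\Psi(t,d)$.

To bound the integral, let $d(k,l)\ge d/5$ and $0<\theta\le t$, and set $s=2/\theta$. Lemma~\ref{lem:resolvent}, the inequality $e^{2+2\varepsilon}<8$ and \eqref{eq:doubling} yield
\begin{align*}
\frac1\varepsilon\int_1^{1+\varepsilon}p_{c\theta}(k,l)\dd c
&\le\frac{e^{2+2\varepsilon}}{2\varepsilon}\,s\int_0^\infty e^{-sv}p_v(k,l)\dd v\\
&\le\frac8\varepsilon\Psi(\theta,d(k,l))\le\frac{1000}\varepsilon\Psi(t,d).
\end{align*}
For $\theta=0$ the left-hand side vanishes. We apply this with $(k,l)=(Y,Y')$ and $\theta=|t-\tau-\tau'|$. This is allowed because $d(Y,Y')\ge d-2r$, and $\theta\le t$ whenever $\tau,\tau'\le t$. Then \eqref{eq:average} becomes
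\[
p_t(i,j)\le(256000+C/2)\,\Psi(t,d).
\]
Hence $C\le256000+C/2$. As $C$ is finite, $C\le512000<2^{19}$.
\end{proof}

Integrating this bound with respect to $\mu$ does not always give the right order. For $z^\alpha$, it loses a factor of order $1/(1-\alpha)$ as $\alpha\to1$. A second application of Lemma~\ref{lem:passage} avoids the loss. Define
\begin{equation}\label{eq:Lambda}
\Lambda_f(d,w)=\sup_{t>0}\Psi(t,d)\bar\mu(t)=\frac w{d^3}\sup_{0<t\le d^2/w}t\,\bar\mu(t).
\end{equation}

\begin{theorem}\label{thm:general}
Let $A\in\Cnn$ be $h$-dominant and let $f$ be any Bernstein function. If $d=d(i,j)\ge2$, then
\[
|[f(A)]_{ij}|\le2^{25}h_ih_j\Lambda_f(d,w)\le2^{26}\,\frac{h_ih_j}{d}\,f\Big(\frac w{d^2}\Big).
\]
\end{theorem}

\begin{proof}
Take $r=\lfloor d/2\rfloor\ge d/3$ in Lemma~\ref{lem:passage} and integrate the inequality $p_t(i,j)\le R$ with respect to $\mu$. By Tonelli's theorem, Theorem~\ref{thm:exp} and \eqref{eq:doubling},
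\begin{align*}
\int_0^\infty p_t(i,j)\dd\mu(t)
&\le\E[p_\tau(i,Y)\bar\mu(\tau);\,\tau<\infty]+\E[p_{\tau'}(j,Y')\bar\mu(\tau');\,\tau'<\infty]\\
&\le2\cdot2^{19}\cdot27\,\Lambda_f(d,w).
\end{align*}
Together with \eqref{eq:entries} and \eqref{eq:domination}, this gives the first inequality. For the second, note that
\[
f(z)\ge(1-e^{-tz})\bar\mu(t)\ge\tfrac12\min\{1,tz\}\bar\mu(t)
\]
for all $t>0$, and put $z=w/d^2$.
\end{proof}

We have made no attempt to optimize the constants in this subsection. For complete Bernstein functions, Theorem~\ref{thm:dd} is the bound to use in practice.

\section{Application to the fractional graph Laplacian}\label{sec:laplacian}

Let $G$ be a finite undirected graph without loops or multiple edges and with positive edge weights. Its Laplacian is $L_G=D_G-A_G$, where $A_G$ is the weighted adjacency matrix and $D_G$ is the diagonal matrix of its row sums. This matrix is diagonally dominant, and $w(L_G)$ is the largest edge weight. For an unweighted graph, $w=1$.

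\subsection{Power law decay without a degree bound}

Theorem~\ref{thm:dd} for $z^\alpha$ and Theorem~\ref{thm:general} for $1-e^{-\theta z^\alpha}\le\theta z^\alpha$ give the following bounds on the jump rates and transition probabilities of fractional diffusion.

\begin{corollary}\label{cor:laplacian}
Let $G$ have edge weights at most $w$, and let $\alpha\in(0,1)$ and $\theta>0$. If $d=d(i,j)\ge2$, then
\[
|[L_G^\alpha]_{ij}|\le\frac4\pi\,\frac{(4w)^\alpha}{d^{1+2\alpha}},\qquad
|[e^{-\theta L_G^\alpha}]_{ij}|\le2^{26}\,\frac{\theta w^\alpha}{d^{1+2\alpha}} .
\]
\end{corollary}

\begin{example}
For every unweighted graph, the corollary gives $|[\sqrt{L_G}]_{ij}|\le2.55\,d^{-2}$. The bound of \cite{S} is asymptotically $3.43\,d^{-1}$ for a path, and its constant grows like $\sqrt{\rho(L_G)}$. For the random geometric graph considered there, which has $\rho(L_G)\approx31.64$, it is about $9.6\,d^{-1}$.\hfill$\diamond$
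\end{example}

\begin{remark}
The vector $h$ lets us treat the normalized Laplacian $\mathcal L=D_G^{-1/2}L_GD_G^{-1/2}$. Let $G$ be unweighted with minimum degree $\delta\ge1$. Then $\mathcal L$ is $h$-dominant for $h_k=\sqrt{\deg(k)/\delta}$, and $w(\mathcal L)\le1/\delta$. For $d\ge2$, \eqref{eq:ddpower} gives
\[
|[\mathcal L^\alpha]_{ij}|\le\frac{4^{1+\alpha}}{\pi}\cdot\frac{\sqrt{\deg(i)\deg(j)}}{\delta^{1+\alpha}\,d^{1+2\alpha}} .
\]
Here the degrees do enter, but only those of $i$ and $j$ and the minimum degree.\hfill$\diamond$
\end{remark}

\subsection{Sharpness of the decay bounds}

All lower bounds are built from paths. Let $d\ge2$ and let $L_d$ be the Laplacian of the unweighted path with nodes $0,\dots,d$. For $\eta\ge1$, put
\[
h=(\eta,1,\dots,1,\eta)^T,\qquad A_\eta=H^{-1}L_dH^{-1},\qquad N=\|h\|_2^2=2\eta^2+d-1 .
\]
Then $A_\eta h=0$, and $A_\eta$ is $h$-dominant and equal to its comparison matrix. It satisfies $w(A_\eta)\le1$ and $\rho(A_\eta)\le4$, and $A_1=L_d$. The representation in the next lemma is classical for birth and death chains; see, e.g., \cite{DF}. We include the short proof.

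\begin{lemma}\label{lem:path}
There is a positive random variable $T$ such that $[e^{-tA_\eta}]_{0d}=\eta^2N^{-1}\Prob(T\le t)$ for all $t\ge0$. Its mean satisfies $\E T\le dN/4$, and $\E T=d(d+2)/6$ if $\eta=1$. Moreover, for $\alpha\in(0,1)$,
\begin{equation}\label{eq:pathlower}
|[A_\eta^\alpha]_{0d}|\ge\frac{\eta^2}{N\,\Gamma(1-\alpha)}(\E T)^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be the positive eigenvalues of $A_\eta$. By Cramer's rule, $[(A_\eta+sI)^{-1}]_{0d}$ is a constant multiple of $1/\det(A_\eta+sI)$. As $s\to0$, the matrix $s(A_\eta+sI)^{-1}$ tends to $hh^T/N$. This fixes the constant:
\[
[(A_\eta+sI)^{-1}]_{0d}=\frac{\eta^2}{Ns}\prod_{m=1}^d\frac{\lambda_m}{\lambda_m+s}.
\]
This is the Laplace transform of $\eta^2N^{-1}\Prob(T\le t)$, where $T$ is a sum of independent exponential variables with rates $\lambda_m$.

The mean $\E T=\sum_m\lambda_m^{-1}$ is the ratio of the coefficients of $s^2$ and $s$ in $\det(L_d+sH^2)$. The principal minor of $L_d$ with one index deleted is $1$, and the one with two indices $k<l$ deleted is $l-k$. With $N_r=\eta^2+r$, we obtain
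\[
\E T=\frac1N\sum_{k<l}h_k^2h_l^2(l-k)=\frac1N\sum_{r=0}^{d-1}N_r(N-N_r).
\]
Both statements on $\E T$ follow. Finally, \eqref{eq:entries} gives $|[A_\eta^\alpha]_{0d}|=\eta^2N^{-1}\E\bar\mu(T)$ with $\bar\mu$ from \eqref{eq:power}. Jensen's inequality yields \eqref{eq:pathlower}.
\end{proof}

\begin{theorem}\label{thm:sharp}
For a Bernstein function $f$ and an integer $d\ge2$, let $S_f(d)$ be the supremum of $|[f(L_G)]_{ij}|$ over all unweighted graphs $G$ and all pairs with $d(i,j)=d$. Then
\begin{equation}\label{eq:twosided}
\frac29\,\Lambda_f(d,1)\le S_f(d)\le2^{25}\Lambda_f(d,1).
\end{equation}
For $f(z)=z^\alpha$ with $\alpha\in(0,1)$,
\begin{equation}\label{eq:twosidedpower}
\frac1{\Gamma(1-\alpha)(d+1)}\Big(\frac6{d(d+2)}\Big)^\alpha\le|[L_d^\alpha]_{0d}|\le S_f(d)\le\frac4\pi\cdot\frac{4^\alpha}{d^{1+2\alpha}} .
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:general} and~\ref{thm:dd}. The lower bound in \eqref{eq:twosidedpower} is \eqref{eq:pathlower} with $\eta=1$.

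For the lower bound in \eqref{eq:twosided}, fix $t_0\in(0,d^2]$ and let $k=\lceil d^2/t_0\rceil\le2d^2/t_0$. Let $G$ consist of $d+1$ layers of $k$ nodes each, where two nodes are adjacent exactly if they lie in consecutive layers. Let $\Pi$ be the $k\times k$ projector with all entries equal to $1/k$, and let $D$ be the diagonal part of $L_d$. Then
\[
L_G=kL_d\otimes\Pi+kD\otimes(I-\Pi),\qquad
e^{-tL_G}=e^{-ktL_d}\otimes\Pi+e^{-ktD}\otimes(I-\Pi).
\]
The last term is block diagonal. Take $i$ in the first layer and $j$ in the last, so that $d(i,j)=d$. For $\eta=1$, Lemma~\ref{lem:path} gives $\E T\le d^2/3$, and Markov's inequality gives $\Prob(T\le d^2)\ge\frac23$. For all $t\ge t_0$ it follows that
\[
[e^{-tL_G}]_{ij}=\frac{\Prob(T\le kt)}{k(d+1)}\ge\frac2{3k(d+1)}\ge\frac{2t_0}{9d^3}.
\]
The entries of $e^{-tL_G}$ are nonnegative, so \eqref{eq:entries} implies $S_f(d)\ge\frac29d^{-3}t_0\bar\mu(t_0)$. Taking the supremum over $t_0$ completes the proof.
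\end{proof}

For $f(z)=z^\alpha$ we have $\Lambda_f(d,1)=d^{-1-2\alpha}/\Gamma(1-\alpha)$. So the path is extremal among unweighted graphs up to a factor independent of both $d$ and $\alpha$. Since $1+2\alpha\ge4\alpha$ exactly when $\alpha\le\frac12$, the bounds \eqref{eq:twosidedpower} also decide the conjecture of \cite{S}.

\begin{corollary}
Let $\alpha\in(0,1)$. There is a constant $C$ such that $|[L_G^\alpha]_{ij}|\le C\,d(i,j)^{-4\alpha}$ for all unweighted graphs and all pairs with $d(i,j)\ge2$ if and only if $\alpha\le\frac12$. For $\alpha>\frac12$, such a bound fails already on the family of paths.
\end{corollary}

It remains to show that the assumptions in Theorems~\ref{thm:psd} and~\ref{thm:dd} are needed.

\begin{proposition}\label{prop:sharp}
Let $\alpha\in(0,1)$, $d\ge2$ and $K>1$, and put $\eta=\max\{\sqrt d,\,d/(K-1)\}$. Then $K(A_\eta)\le K$ and
\[
|[A_\eta^\alpha]_{0d}|\ge\frac1{3\Gamma(1-\alpha)}\min\Big\{\frac1{d^2},\;\frac{(K-1)^2}{d^3}\Big\}^\alpha .
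\]
\end{proposition}

\begin{proof}
Let $Z=s(A_\eta+sI)^{-1}$, which is symmetric and nonnegative. By \eqref{eq:mass}, a column of $Z$ with index $0<l<d$ has sum at most $1$, and its first and last entries are at most $1/\eta$. In the columns $0$ and $d$, the interior entries are therefore at most $1/\eta$. The first and last entries of these two columns sum to at most $1$, again by \eqref{eq:mass}. Hence $\|Z\|_1\le1+d/\eta\le K$.

Since $\eta^2\ge d$, we have $N\le3\eta^2$ and $\E T\le d\eta^2$. The lower bound now follows from \eqref{eq:pathlower}.
\end{proof}

Thus, for fractional powers of matrices with $\rho(A)\le4$, $w\le1$ and $K(A)\le K$, where $K\ge2$, the bound \eqref{eq:psd} is optimal up to a factor depending only on $\alpha$. For any fixed $K>1$, the exponent $3\alpha$ cannot be increased. Without a restriction on $K(A)$, neither can the exponent $2\alpha$ in \eqref{eq:old}.

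The factor $h_ih_j$ in \eqref{eq:ddpower} is needed as well. For $1\le\eta\le\sqrt d$ we have $N\le3d$ and $\E T\le d^2$, so \eqref{eq:pathlower} gives
\[
|[A_\eta^\alpha]_{0d}|\ge\frac{h_0h_d}{3\Gamma(1-\alpha)}\,d^{-1-2\alpha}.
\]

\section{Conclusions}\label{sec:conclusions}

For fractional powers of Hermitian positive semidefinite matrices, the known decay exponent $2\alpha$ improves to $3\alpha$ when the scaled resolvents are uniformly bounded in the $1$-norm. It improves to $1+2\alpha$ under diagonal dominance. Both exponents are optimal for their classes, and both bounds involve the largest off-diagonal entry in place of the spectral radius. For Laplacians of unweighted graphs, we have found the worst-case decay of every Bernstein function up to absolute constants, and we have shown that the conjectured rate $d^{-4\alpha}$ is valid precisely for $\alpha\le\frac12$.

We have not determined the best constants, and those in Section~\ref{sec:general} are surely far from optimal. We also leave open whether the $d^{-3}$ term of Theorem~\ref{thm:psd} extends to Bernstein functions that are not complete, since our passage from the resolvent to the exponential relies on positivity.

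\begin{thebibliography}{99}

\bibitem{BPP} I.~Benjamini, R.~Pemantle, and Y.~Peres, \emph{Martin capacity for Markov chains}, Ann. Probab., 23 (1995), pp.~1332--1346.

\bibitem{BBDS} M.~Benzi, D.~Bertaccini, F.~Durastante, and I.~Simunec, \emph{Non-local network dynamics via fractional graph Laplacians}, J. Complex Netw., 8 (2020), cnaa017.

\bibitem{BS} M.~Benzi and V.~Simoncini, \emph{Decay bounds for functions of Hermitian matrices with banded or Kronecker structure}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~1263--1282.

\bibitem{BDDM} D.~Bianchi, M.~Donatelli, F.~Durastante, and M.~Mazza, \emph{Compatibility, embedding and regularization of non-local random walks on graphs}, arXiv:2101.00425, 2021.

\bibitem{CRSTV} \'O.~Ciaurri, L.~Roncal, P.~R. Stinga, J.~L. Torrea, and J.~L. Varona, \emph{Fractional discrete Laplacian versus discretized fractional Laplacian}, arXiv:1507.04986, 2015.

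\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger Operators}, Springer, Berlin, 1987.

\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984), pp.~491--499.

\bibitem{DF} P.~Diaconis and J.~A. Fill, \emph{Strong stationary times via a new form of duality}, Ann. Probab., 18 (1990), pp.~1483--1522.

\bibitem{FM} A.~Filippo and M.~Mazza, \emph{Spectral and computational aspects of a regularized fractional Laplacian for non-local diffusion on graphs}, arXiv:2606.10480, 2026.

\bibitem{FMT} M.~Filoche, S.~Mayboroda, and T.~Tao, \emph{The effective potential of an $M$-matrix}, arXiv:2101.01672, 2021.

\bibitem{Folz} M.~Folz, \emph{Gaussian upper bounds for heat kernels of continuous time simple random walks}, Electron. J. Probab., 16 (2011), paper no.~62.

\bibitem{KR} M.~Keller and C.~Rose, \emph{Gaussian upper bounds for heat kernels on graphs with unbounded geometry}, J. Spectr. Theory, 16 (2026), pp.~709--750.

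\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{NPZ} J.~Norris, Y.~Peres, and A.~Zhai, \emph{Surprise probabilities in Markov chains}, arXiv:1408.0822, 2014.

\bibitem{RM} A.~P. Riascos and J.~L. Mateos, \emph{Fractional dynamics on networks: Emergence of anomalous diffusion and L\'evy flights}, Phys. Rev. E, 90 (2014), 032809.

\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, Berlin, 2012.

\bibitem{S} M.~Schweitzer, \emph{Decay bounds for Bernstein functions of Hermitian matrices with applications to the fractional graph Laplacian}, arXiv:2111.06135, 2021.

\end{thebibliography}

\end{document}
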